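\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nr}[1]{\lVert #1\rVert_{\E}}

\begin{document}

\title{A Short Convergence Proof for Fully-Asynchronous Stochastic
Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R-FAST, due to Zhu, Tian, Huang, Xu and He, is a stochastic gradient
tracking method that tolerates uncoordinated updates, delays and lost
packets on two directed graphs with a common root. It converges
geometrically to a neighborhood of the minimizer of a strongly convex
objective, and at rate $\mathcal O(1/\sqrt K)$ on a non-convex one. We
derive both results from one inequality, under the original assumptions.
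Summation by parts writes the search direction as a signed moving average
of past stochastic gradients. Its bias, its correlation with the current
iterate and the disagreement among nodes are then all bounded by one
scalar, a discounted sum of past step lengths. The proof is self-contained
and uses no tracking-error recursion, auxiliary tracker or small-gain
theorem. It also shows that the limiting mean-square error in the strongly
convex case is at most proportional to the step size.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} learning tasks are often spread over machines that
hold different data, run at different speeds and communicate over
unreliable links. Together, $n$ such nodes have to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb R^p}F(x)\triangleq\sum_{j=1}^n f_j(x),
\end{equation}
where node $j$ can only sample stochastic gradients of $f_j$.

Zhu \textit{et al}.~\cite{zhu} designed R-FAST for this setting. They
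established two main theorems, one for strongly convex $F$ and one for
non-convex $F$, neither of which assumes that the $f_j$ are convex or close
to each other. Their analysis has ten lemmas. It introduces a noise-free
copy of the tracking variables and couples four error sequences. The first
theorem then comes from a generalized small-gain theorem and the second
from a separate two-time-scale descent argument. The mixing estimates
behind both are adapted from~\cite{tian}.

This paper gives a much shorter proof, mixing estimates included. The
contributions are the following.
\begin{itemize}
\item[1)] \textbf{One error quantity.} We expand the search direction in
the gradients sampled so far. Every error then depends only on how far the
old sampling points lie from the current point, and a single scalar
$\ell_k$ bounds all these distances.
\item[2)] \textbf{One inequality for both theorems.} Up to noise, the
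objective gap plus a multiple of $\ell_k^2$ decreases over each window in
which all nodes are active. Iterating this inequality gives
Theorem~\ref{thm1}, and summing it gives Theorem~\ref{thm2}.
\item[3)] \textbf{The original generality, with explicit constants.}
Theorem~\ref{thm1} strengthens \cite[Thm.~1]{zhu}. Theorem~\ref{thm2} has
the hypotheses and the rate of \cite[Thm.~2]{zhu}, on a larger range of
step sizes. It also implies the inequality printed there, constants
included, unless the smoothness constant $L$ is below a threshold that is
less than $10^{-6}$ for all $n\ge2$. For such $L$ the theorem still holds,
but we do not claim that its constants are the smaller ones
(Remark~\ref{rem:const}).
\end{itemize}

\section{Related Work}
\subsection{On Asynchronous Gradient Tracking}
The running-sum mechanism of R-FAST comes from ASY-SONATA, which Tian
\textit{et al}.~\cite{tian} analyzed for exact gradients on strongly
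connected graphs. Kungurtsev \textit{et al}.~\cite{kung} studied its
stochastic non-convex version by means of a noise-free auxiliary tracker.
The common-root condition is due to Pu \textit{et al}.~\cite{pushpull}.
Zhu \textit{et al}.~\cite{zhu} combined these settings and observed that
progress should be measured over windows in which every root is active. We
keep that observation. We also keep the standard devices of storing delayed
values in extra coordinates and following a weighted average of the
iterates~\cite{tba,nedic,tian}. Our Lemma~\ref{lem:mix} is the classical
argument of Markov and Doeblin~\cite{seneta}, with the time horizon
of~\cite{tian}.

\subsection{On Proof Techniques}
The more recent analyses known to us concern synchronous methods. You and
Pu~\cite{btpp,youpu} and Liang \textit{et al}.~\cite{liang} unroll the
tracking recursion on static digraphs and exploit cancellation of the
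noise. Wang \textit{et al}.~\cite{wang} treat periodic sequences of
strongly connected digraphs through a Poisson identity.
Alghunaim~\cite{algh} gives a one-step Lyapunov analysis for convex $f_j$
and time-varying doubly stochastic weights. These works obtain sharper
dependence on $n$, which we do not pursue. Their hypotheses exclude the
matrices generated by R-FAST, which need not be periodic, irreducible or
doubly stochastic.

Besides unrolling, we borrow three ideas. Comparing stale gradients with a
virtual iterate is the perturbed-iterate method~\cite{tba,mania}.
Potentials that contain recent step lengths are used for asynchronous
coordinate methods~\cite{arock}. Bounding a noise correlation by
subtracting a gradient that is independent of the sample appears
in~\cite{dsgt,btpp}. What we add is their combination in
Lemmas~\ref{lem:stale} and~\ref{lem:dir}, which reduces all errors to one
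scalar.

\section{Preliminary}
Let $\mathcal V=\{1,\dots,n\}$. For a non-negative $n\times n$ matrix $M$,
the graph $\mathcal G(M)$ has an edge $j\to i$ when $M_{ij}>0$. Models are
mixed with weights $W=[w_{ij}]$ and gradients with weights $A=[a_{ij}]$.
Assumptions~\ref{a1}--\ref{a5} below are those of~\cite{zhu}.

\begin{Ass}[Weights]\label{a1}
$W$ is row-stochastic and $A$ is column-stochastic. Their diagonals are
positive, and their positive entries are at least $\bar m>0$.
\end{Ass}

\begin{Ass}[Common root]\label{a2}
Let $\mathcal R$ be the set of nodes that reach every node in
$\mathcal G(W)$ and are reached from every node in $\mathcal G(A)$. Then
$r\triangleq|\mathcal R|\ge1$.
\end{Ass}

\section{The R-FAST Algorithm}
We recall the global view of the method \cite[Alg.~2]{zhu}, with constant
step size $\gamma>0$. Let $g_j^k=\nabla f_j(x_j^k;\zeta_j^k)$ be the
stochastic gradient held by node $j$ at time $k$. Initially $x_j^0$ is
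arbitrary and $z_j^0=g_j^0$. The variables $v,\rho,\tilde\rho$ vanish at
times $k\le0$. Iteration $k$ leads from time $k$ to time $k+1$. In it, one
node $i=i^k$ draws a fresh sample $\zeta_i^{k+1}$ and computes
\begin{subequations}\label{alg}
\begin{align}
v_i^{k+1}&=x_i^k-\gamma z_i^k,\qquad
x_i^{k+1}=w_{ii}v_i^{k+1}+\sum_{j\ne i}w_{ij}v_j^{k-d_{v,j}^k},
\label{alg-x}\\
z_i^{k+1/2}&=z_i^k+\sum_{j\ne i}
\big(\rho_{ij}^{k-d_{\rho,j}^k}-\tilde\rho_{ij}^k\big)+g_i^{k+1}-g_i^k,
\label{alg-z}\\
z_i^{k+1}&=a_{ii}z_i^{k+1/2},\qquad
\rho_{ji}^{k+1}=\rho_{ji}^k+a_{ji}z_i^{k+1/2},\qquad
\tilde\rho_{ij}^{k+1}=\rho_{ij}^{k-d_{\rho,j}^k}\qquad(j\ne i).
\label{alg-rho}
\end{align}
\end{subequations}
All other variables and samples keep their values. A node always reads the
newest message it has received, so $k-d_{\rho,j}^k$ does not decrease along
the activations of a given node. As is implicit in~\cite{zhu}, the initial
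points, activations and delays do not depend on the samples, and we treat
them as deterministic.

\begin{Ass}[Bounded asynchrony]\label{a3}
Every node is active in any $T$ consecutive iterations, so that $T\ge n$.
All delays $d_{v,j}^k,d_{\rho,j}^k$ lie in $\{0,\dots,D\}$.
\end{Ass}

\section{Convergence Analysis}
Let $x^k\in\mathbb R^{n\times p}$ have rows $(x_j^k)^\top$, and let
$\bar x^k=\frac1n\sum_jx_j^k$. We write $\|\cdot\|$ for the Euclidean or
Frobenius norm, $\nr{X}=(\E\|X\|^2)^{1/2}$ for the mean-square norm, and
$e_m$ for a coordinate vector. Table~\ref{tab} lists the constants. They
satisfy
\begin{equation}\label{facts}
\alpha\le\eta^2\le1,\qquad 4\le 4T\le 4K_1\le N,\qquad
\theta^{2K_1}\ge1-\eta/2\ge1/2,\qquad \sum_{m\ge0}\theta^m=N .
\end{equation}

\begin{table}[h]
\centering
\caption{Constants. The first row is as in~\cite{zhu}.}\label{tab}
\renewcommand{\arraystretch}{1.4}
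\begin{tabular}{|c|c|c|}
\hline
$L=\sum_jL_j$ & $K_1=(2n-1)T+nD$ & $\eta=\bar m^{K_1}$\\ \hline
$\alpha=r\eta^2/T$ & $N=4K_1/\eta$ & $\theta=1-1/N$\\ \hline
$\gamma_0=\alpha/(224LN^2)$ & $B=224n^2LN^4$ & \\ \hline
\end{tabular}
\end{table}

\textbf{Sketch of Proofs.}
\begin{itemize}
\item[i)] Both halves of~\eqref{alg} are linear systems that forget their
past geometrically (Lemma~\ref{lem:mix}).
\item[ii)] Hence recent iterates are close to a weighted average $y^k$
(Lemma~\ref{lem:stale}), and the search direction is a non-negative
multiple of $\nabla F(y^k)$ up to noise and a small bias
(Lemma~\ref{lem:dir}).
\item[iii)] The usual descent argument for SGD now applies
(Proposition~\ref{pro}) and gives both theorems.
\end{itemize}

\begin{Ass}[Smoothness]\label{a4}
Each $\nabla f_j$ is Lipschitz with constant $L_j>0$.
\end{Ass}

\begin{Ass}[Bounded variance]\label{a5}
For all $j$ and $x$, $\E\nabla f_j(x;\zeta_j)=\nabla f_j(x)$ and
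$\nr{\nabla f_j(x;\zeta_j)-\nabla f_j(x)}\le\sigma$.
\end{Ass}

Assumptions~\ref{a1}--\ref{a5} are in force from now on, and the optimal
value $F^\star$ of~\eqref{problem} is finite. By induction, all iterates
have finite second moments. The sample $\zeta_j^s$ is drawn after the point
$x_j^s$ has been computed. Therefore the noise
$\varepsilon_j^s=g_j^s-\nabla f_j(x_j^s)$ satisfies
\begin{equation}\label{noise}
\E[\varepsilon_j^s\mid x_j^s]=0,\qquad \nr{\varepsilon_j^s}\le\sigma .
\end{equation}

\subsection{Augmented System}
Let $u^k=z_{i^k}^k$ be the search direction of iteration $k$.

\subsubsection{\textbf{Consensus}}
Stack $h^k=[x^k;v^k;\dots;v^{k-D}]\in\mathbb R^{(D+2)n\times p}$.
Step~\eqref{alg-x} subtracts $\gamma u^k$ from row $i^k$, and then averages
and copies rows. Thus
\begin{equation}\label{sysW}
h^{k+1}=\hat W^k\big(h^k-\gamma e_{i^k}(u^k)^\top\big)
\end{equation}
for a row-stochastic matrix $\hat W^k$.

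\subsubsection{\textbf{Gradient tracking}}
For $j\ne i$ with $a_{ji}>0$, call the increment $a_{ji}z_i^{k+1/2}$
in~\eqref{alg-rho} a \emph{packet} for $j$. The sum in~\eqref{alg-z}
\emph{absorbs} the packets for $i$ that are included in the running sums it
now reads and were not included in those it read before. Let $\hat z^k$
stack $z_1^k,\dots,z_n^k$ and the packets not yet absorbed at time $k$.
There are no packets at time $0$. Then
\begin{equation}\label{sysA}
\hat z^{k+1}=\hat A^k\Big(\hat z^k+\sum_{j=1}^ne_j(g_j^{k+1}-g_j^k)^\top\Big),
\end{equation}
where $\hat A^k$ is column-stochastic and possibly rectangular. With
$i=i^k$, its columns for $z_i$ and for the absorbed packets have the entry
$a_{ii}$ at $z_i$ and the entries $a_{ji}$ at the new packets. Every other
coordinate is carried over with weight $1$.

\subsubsection{\textbf{Mixing}}
For $t\le k$ put $\hat W_{k,t}=\hat W^{k-1}\cdots\hat W^t$ and
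$\hat A_{k,t}=\hat A^{k-1}\cdots\hat A^t$, an empty product being the
identity. The \emph{range} of a vector is the interval between its smallest
and largest entries.

\begin{Lem}\label{lem:mix}
The ranges of $\hat W_{k,t}e_m$ form a nested decreasing sequence as $k$
increases, and so do the ranges of $\hat A_{k,t}^\top e_m$ as $t$
decreases. Each range lies in $[0,1]$ and has length at most
$2\theta^{2(k-t)}$. It lies in $[\eta,1]$ if $m\in\mathcal R$ and
$k-t\ge K_1$.
\end{Lem}

\begin{proof}
Multiplication by a row-stochastic matrix maps a vector to one whose range
lies in the old range. This gives the nesting and the inclusion in $[0,1]$.

Let $o\in\mathcal R$ and $k-t=K_1=(n-1)(2T+D)+(T+D)$. We claim that
$\hat W_{k,t}e_o$ and $\hat A_{k,t}^\top e_o$ are positive. To see this,
run~\eqref{sysW} or~\eqref{sysA} without inputs, starting from a coordinate
vector. Since $w_{jj},a_{jj}>0$, a coordinate $x_j$ or $z_j$ that is
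positive stays positive.
\begin{itemize}
\item Once $x_j$ is positive, all $D+1$ stored copies of $v_j$ are positive
from $T+D$ steps later on. After $T$ more steps, so is $x_i$ for every edge
$j\to i$ of $\mathcal G(W)$. Every node is at most $n-1$ edges from $o$.
Hence $e_o$ becomes a positive vector within $K_1$ steps.
\item Every packet is absorbed within $T+D$ steps, because its recipient is
active in one of the last $T$ of them. So once $z_j$ is positive, $z_i$ is
positive $2T+D$ steps later for every edge $j\to i$ of $\mathcal G(A)$.
Hence $z_o$ becomes positive within $K_1$ steps, whether we start at a node
or at a packet.
\end{itemize}
This proves the claim. The positive entries of each factor are at least
$\bar m$, so the entries of both vectors are at least $\eta$.

If a row-stochastic matrix $P$ has all entries of column $o$ at least
$\eta$, then each entry of $Pb$ is $\eta b_o$ plus $1-\eta$ times a point
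in the range of $b$. Thus every $K_1$ factors multiply the length of the
range by at most $1-\eta$. Finally, \eqref{facts} gives
$(1-\eta)^{\lfloor s/K_1\rfloor}\le\theta^{2s-2K_1}\le2\theta^{2s}$ for
$s\ge0$.
\end{proof}

By Lemma~\ref{lem:mix}, as $k\to\infty$ all rows of $\hat W_{k,t}$ tend to
one probability vector $\psi^t$, and
\begin{equation}\label{psi}
\big|[\hat W_{k,t}]_{jm}-\psi_m^t\big|\le2\theta^{2(k-t)} .
\end{equation}
Define $\phi_k=\psi^k_{i^k}$ and $\xi_k=[\hat A_{k,0}]_{i^ki^k}$. These
deterministic numbers satisfy
\begin{equation}\label{gain}
\phi_k,\xi_k\in[0,1],\qquad
\phi_k,\xi_k\ge\eta\quad\text{if } i^k\in\mathcal R .
\end{equation}
This follows from Lemma~\ref{lem:mix}, except for the lower bound on
$\xi_k$ when $k<K_1$. In that case the self-weights alone give
$\xi_k\ge\bar m^k\ge\eta$.

\subsection{One Descent Inequality}
Define the weighted average $y^k$, called $x_\psi^k$ in~\cite{zhu}, by
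\[
y^0=\sum_m\psi_m^0h_m^0,\qquad y^{k+1}=y^k-\gamma\phi_ku^k,
\]
where $(h_m^0)^\top$ is row $m$ of $h^0$. Let $R_0=\sum_m\|h_m^0-y^0\|$ and
$H_0=\sum_j\|\nabla f_j(x_j^0)\|$. Our only error quantity is the
\emph{discounted path length}
\begin{equation}\label{ell}
\ell_k=\theta^k\ell_0+\gamma\sum_{t<k}\theta^{k-t}\nr{u^t},\qquad
\ell_0=R_0+\frac{2H_0}{LN}.
\end{equation}

\begin{Lem}[Staleness]\label{lem:stale}
For $0\le s\le k$ and $j\in\mathcal V$,
\[
\nr{y^s-y^k}\le\theta^{s-k}\ell_k,\qquad
\nr{x_j^s-y^k}\le2\theta^{s-k}\ell_k .
\]
\end{Lem}

\begin{proof}
We have $\theta^{s-k}\ell_k=\theta^s\ell_0+\gamma\sum_{t<k}\theta^{s-t}\nr{u^t}$.
The first bound follows because $\phi_t\le1\le\theta^{s-t}$ for $t\ge s$.
For the second, unroll~\eqref{sysW}. Since $\psi^0$ and the rows of
$\hat W_{s,0}$ sum to one,
\[
x_j^s-y^k=\sum_m\big([\hat W_{s,0}]_{jm}-\psi_m^0\big)(h_m^0-y^0)
-\gamma\sum_{t<s}\big([\hat W_{s,t}]_{ji^t}-\phi_t\big)u^t
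+\gamma\sum_{s\le t<k}\phi_tu^t .
\]
By~\eqref{psi}, the first sum has norm at most $2\theta^sR_0$, and the
coefficient of each $\gamma u^t$ is at most $2\theta^{s-t}$ in absolute
value.
\end{proof}

The next lemma is the main step. Put $G_k=\nr{\nabla F(y^k)}$ and
$U_k=G_k+2nN\sigma$.

\begin{Lem}[Search direction]\label{lem:dir}
For all $k\ge0$,
\[
\nr{u^k}\le U_k+6LN\ell_k,\qquad
\E\langle\nabla F(y^k),u^k\rangle\ge\xi_kG_k^2-6LN\ell_kU_k .
\]
\end{Lem}

\begin{proof}
Fix $k$. For $j\in\mathcal V$ and $0\le s\le k$ let
$q_j^s=[\hat A_{k,s}]_{i^kj}$, and let $q_j^{-1}=q_j^0$.
Unrolling~\eqref{sysA} and summing by parts gives
\[
u^k=\sum_j\Big(q_j^0g_j^0+\sum_{s=0}^{k-1}q_j^s(g_j^{s+1}-g_j^s)\Big)
=\sum_j\sum_{s=0}^kc_j^sg_j^s ,
\]
where $c_j^s=q_j^{s-1}-q_j^s$ for $s<k$ and $c_j^k=q_j^{k-1}\in[0,1]$. By
nesting, $q_j^{s-1}$ and $q_j^s$ both lie in the range of
$\hat A_{k,s}^\top e_{i^k}$. For $s=0$ this range also contains $\xi_k$.
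So, by Lemma~\ref{lem:mix},
\[
|c_j^s|\le2\theta^{2(k-s)},\qquad \sum_sc_j^s=q_j^0,\qquad
|q_j^0-\xi_k|\le2\theta^{2k}.
\]
That is, old gradients have small weights, and all nodes receive nearly the
same total weight. Lemma~\ref{lem:stale} now gives, for every $j$,
\begin{equation}\label{key}
\sum_s|c_j^s|\,\nr{x_j^s-y^k}\le4\ell_k\sum_s\theta^{k-s}\le4N\ell_k .
\end{equation}
Write $u^k=\xi_k\nabla F(y^k)+b+\nu$, where
\[
b=\sum_{j,s}c_j^s\big(\nabla f_j(x_j^s)-\nabla f_j(y^k)\big)
+\sum_j(q_j^0-\xi_k)\nabla f_j(y^k),\qquad
\nu=\sum_{j,s}c_j^s\varepsilon_j^s .
\]
By~\eqref{key}, the first sum in $b$ has mean-square norm at most
$4LN\ell_k$. For the second sum, compare $\nabla f_j(y^k)$ with
$\nabla f_j(x_j^0)$ by Lemma~\ref{lem:stale}. This gives the bound
$2\theta^{2k}(H_0+2L\theta^{-k}\ell_k)\le2LN\ell_k$, because
$2\theta^kH_0\le LN\ell_k$ and $N\ge4$. Hence $\nr{b}\le6LN\ell_k$. The
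triangle inequality gives $\nr{\nu}\le2nN\sigma$, and the first assertion
follows.

The noise $\nu$ is correlated with $y^k$. However,
$\E\langle\nabla F(x_j^s),\varepsilon_j^s\rangle=0$ by~\eqref{noise},
so~\eqref{key} applies again:
\[
\big|\E\langle\nabla F(y^k),\nu\rangle\big|
=\Big|\sum_{j,s}c_j^s\,
\E\langle\nabla F(y^k)-\nabla F(x_j^s),\varepsilon_j^s\rangle\Big|
\le4LN\ell_k\,n\sigma .
\]
Together with $|\E\langle\nabla F(y^k),b\rangle|\le6LN\ell_kG_k$, this
proves the second assertion.
\end{proof}

\begin{Rem}
Lemma~\ref{lem:dir} also avoids two steps of~\cite{zhu} that lack
justification. The proof of Lemma~4 there bounds the variance of one
tracker by that of the sum of all trackers, although they are correlated.
The proof of Lemma~10 there omits $\E\langle\nabla F(y^k),\nu\rangle$,
although $y^k$ depends on the samples in $\nu$.
\end{Rem}

Define the potential
\[
V_k=\Delta_k+12LN\ell_k^2,\qquad \Delta_k=\E F(y^k)-F^\star\ge0 .
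\]
Its initial value $V_0$ depends on neither $\gamma$ nor $\sigma$.

\begin{Pro}\label{pro}
Let $\gamma\le\gamma_0$. For $k\ge0$ and $J=\{k,\dots,k+T-1\}$,
\begin{align}
V_{k+1}&\le V_k-\gamma\Big(\phi_k\xi_k-\frac\alpha4\Big)G_k^2
-2L\ell_k^2+B\gamma^2\sigma^2,\label{one}\\
V_{k+T}&\le V_k-\frac{\gamma\alpha T}{4}\max_{t\in J}G_t^2
-L\sum_{t\in J}\ell_t^2+TB\gamma^2\sigma^2 .\label{window}
\end{align}
\end{Pro}

\begin{proof}
Since $\gamma LN^2\le1/12$, Lemma~\ref{lem:dir} gives
$\gamma\nr{u^k}\le\gamma U_k+\ell_k/(2N)$. By~\eqref{ell}, it follows that
$\ell_{k+1}\le(1-\frac1{2N})\ell_k+\gamma U_k$. Convexity of the square
then yields
\[
\ell_{k+1}^2\le\Big(1-\frac1{2N}\Big)\ell_k^2+2N\gamma^2U_k^2 .
\]
By $L$-smoothness of $F$ and Lemma~\ref{lem:dir},
\begin{align*}
\Delta_{k+1}
&\le\Delta_k-\gamma\phi_k\xi_kG_k^2+6L\ell_k\cdot N\gamma U_k
+\frac L2\Big(\gamma U_k+\frac{\ell_k}{2N}\Big)^2\\
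&\le\Delta_k-\gamma\phi_k\xi_kG_k^2+4L\big(\ell_k^2+N^2\gamma^2U_k^2\big).
\end{align*}
Adding $12LN$ times the previous inequality gives
\[
V_{k+1}\le V_k-\gamma\phi_k\xi_kG_k^2-2L\ell_k^2+28LN^2\gamma^2U_k^2 .
\]
Now~\eqref{one} follows from $U_k^2\le2G_k^2+8n^2N^2\sigma^2$ and
$56LN^2\gamma\le\alpha/4$.

Let $G=\max_{t\in J}G_t$ and $\Lambda^2=\sum_{t\in J}\ell_t^2$. For
$s\le t$ in $J$, Lemma~\ref{lem:stale} and~\eqref{facts} give
$|G_s-G_t|\le L\theta^{-T}\ell_t\le2L\Lambda$. So
$G_t^2\ge G^2/2-4L^2\Lambda^2$ for all $t\in J$. Each of the $r$ roots is
active in $J$, and $r\eta^2=\alpha T$. Hence, by~\eqref{gain} and
$4\gamma\alpha TL\le1$,
\[
\gamma\sum_{t\in J}\phi_t\xi_tG_t^2
\ge\gamma\alpha T\Big(\frac{G^2}2-4L^2\Lambda^2\Big)
\ge\frac{\gamma\alpha T}2G^2-L\Lambda^2 .
\]
Summing~\eqref{one} over $J$ proves~\eqref{window}.
\end{proof}

\subsection{Strongly Convex: Geometric Convergence}

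\begin{Thm}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a5}, let $F$ be $\tau$-strongly convex
with minimizer $x^\star$, and let $\gamma\le\gamma_0$. Then, with
$\lambda=1-\gamma\alpha\tau/2$, for all $k\ge0$,
\[
\E\big\|x^k-\one(x^\star)^\top\big\|^2
\le\frac{16n}{\tau}\Big(V_0\lambda^k+\frac{B}{\alpha\tau}\gamma\sigma^2\Big).
\]
\end{Thm}

\begin{proof}
Put $\mu=\gamma\alpha\tau/2$ and $\beta=B\gamma^2\sigma^2$. Since
$\tau\le L$, we have $T\mu\le1/(12N)$. Strong convexity gives
$G_k^2\ge2\tau\Delta_k$, so~\eqref{window} implies
\[
V_{k+T}\le V_k-T\mu\Delta_k-L\ell_k^2+T\beta\le(1-T\mu)V_k+T\beta .
\]
For $t<T$, use~\eqref{one} and then~\eqref{window} with $V_T\ge0$ to get
\[
V_t\le V_0+\frac{\gamma\alpha T}4\max_{s<T}G_s^2+T\beta\le2(V_0+T\beta).
\]
Write $k=mT+t$ with $0\le t<T$. Since $\frac12\le1-T\mu\le\lambda^T$,
\[
V_k\le2\lambda^{mT}(V_0+T\beta)+\beta/\mu\le4\lambda^kV_0+2\beta/\mu .
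\]
Finally, Lemma~\ref{lem:stale} and $\nr{y^k-x^\star}^2\le2\Delta_k/\tau$
give $\nr{x_j^k-x^\star}^2\le8\ell_k^2+4\Delta_k/\tau\le4V_k/\tau$. Sum
over $j$.
\end{proof}

\begin{Rem}
The bound in \cite[Thm.~1]{zhu} is
$\mathcal O(\lambda^k)+\varXi(\gamma)\sigma^2$ for sufficiently small
$\gamma$, where $\varXi(\gamma)$ stays away from zero as $\gamma\to0$.
Theorem~\ref{thm1} implies it (see the Appendix) and replaces
$\varXi(\gamma)$ by $\mathcal O(\gamma)$.
\end{Rem}

\subsection{Non-Convex: Sublinear Convergence}
We use the merit function of~\cite{zhu},
$M_F(x^k)=\|\nabla F(\bar x^k)\|^2+\|x^k-\one(\bar x^k)^\top\|^2$.

\begin{Thm}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a5}, let $\gamma\le\gamma_0$ and let $K$
be a positive multiple of $T$. Then
\begin{equation}\label{nonconvex}
\frac1K\sum_{k=0}^{K-1}\E M_F(x^k)
\le\Big(\frac8{\gamma\alpha}+\frac{4n}L\Big)
\Big(\frac{V_0}K+B\gamma^2\sigma^2\Big).
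\end{equation}
\end{Thm}

\begin{proof}
By Lemma~\ref{lem:stale}, $\nr{x_j^k-y^k}\le2\ell_k$ for every $j$, and so
$\nr{\bar x^k-y^k}\le2\ell_k$. The mean $\bar x^k$ minimizes
$y\mapsto\sum_j\|x_j^k-y\|^2$. Since $\gamma\alpha L\le1$, we obtain
\[
\E M_F(x^k)\le2G_k^2+(8L^2+4n)\ell_k^2
\le\Big(\frac8{\gamma\alpha}+\frac{4n}L\Big)
\Big(\frac{\gamma\alpha}4G_k^2+L\ell_k^2\Big).
\]
Summing~\eqref{window} over $k=0,T,\dots,K-T$ gives
$\sum_{k<K}\big(\frac{\gamma\alpha}4G_k^2+L\ell_k^2\big)\le V_0+KB\gamma^2\sigma^2$.
\end{proof}

\begin{Cor}
Fix $\gamma_1\in(0,\gamma_0]$ and take
$\gamma=1/(\sigma\sqrt{Kr}+\gamma_1^{-1})$ in Theorem~\ref{thm2}. Then
\[
\frac1K\sum_{k=0}^{K-1}\E M_F(x^k)
\le\frac{8(rV_0+B)\sigma}{\alpha\sqrt{Kr}}
+\frac1K\Big(\frac{8V_0}{\alpha\gamma_1}+\frac{4n(V_0+B/r)}L\Big).
\]
\end{Cor}

\begin{proof}
Expand~\eqref{nonconvex} and use $\gamma\sigma\le1/\sqrt{Kr}$.
\end{proof}

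\begin{Rem}\label{rem:const}
Like \cite[Thm.~2]{zhu}, the bound~\eqref{nonconvex} has four terms, of
orders $1/(\gamma K)$, $1/K$, $\gamma\sigma^2$ and $\gamma^2\sigma^2$. The
Appendix shows that it covers every step size allowed there. It also shows
that~\eqref{nonconvex} is at most the bound printed there when
$L\ge3n\eta^4$. We make no numerical comparison for smaller $L$. The
condition is a choice of units: replacing $(f_j,\gamma)$ by
$(cf_j,\gamma/c)$ multiplies $L$ by $c$ and leaves the iterates $x^k$
unchanged. For $n\ge2$ we have $\bar m\le1/2$ and $K_1\ge n(2n-1)$, so
$3n\eta^4<10^{-6}$.
\end{Rem}

\section{Conclusion}
The weighted average of the R-FAST iterates performs SGD with a signed
moving average of stale gradients. Once the search direction is written in
this form, a discounted path length controls every error, and one potential
gives both convergence theorems. As in~\cite{zhu}, the constants are
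exponential in $K_1$. This dependence enters only through the mixing
estimates in Lemma~\ref{lem:mix} and~\eqref{gain}.

\begin{thebibliography}{99}

\bibitem{zhu} Z.~Zhu, Y.~Tian, Y.~Huang, J.~Xu, and S.~He, ``R-FAST: Robust
fully-asynchronous stochastic gradient tracking over general topology,''
arXiv:2307.11617, 2023.

\bibitem{tian} Y.~Tian, Y.~Sun, and G.~Scutari, ``Achieving linear
convergence in distributed asynchronous multiagent optimization,''
\emph{IEEE Trans. Autom. Control}, vol.~65, no.~12, pp.~5264--5279, 2020.

\bibitem{kung} V.~Kungurtsev, M.~Morafah, T.~Javidi, and G.~Scutari,
``Decentralized asynchronous non-convex stochastic optimization on directed
graphs,'' \emph{IEEE Trans. Control Netw. Syst.}, 2023, arXiv:2110.10406.

\bibitem{pushpull} S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push--pull
gradient methods for distributed optimization in networks,''
\emph{IEEE Trans. Autom. Control}, vol.~66, no.~1, pp.~1--16, 2021.

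\bibitem{tba} J.~Tsitsiklis, D.~Bertsekas, and M.~Athans, ``Distributed
asynchronous deterministic and stochastic gradient optimization
algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~9,
pp.~803--812, 1986.

\bibitem{nedic} A.~Nedi\'c and A.~Ozdaglar, ``Convergence rate for
consensus with delays,'' \emph{J. Global Optim.}, vol.~47, no.~3,
pp.~437--456, 2010.

\bibitem{seneta} E.~Seneta, \emph{Non-negative Matrices and Markov Chains},
2nd~ed. Springer, 1981.

\bibitem{btpp} R.~You and S.~Pu, ``B-ary tree push-pull method is provably
efficient for distributed learning on heterogeneous data,''
arXiv:2404.05454, 2024.

\bibitem{youpu} R.~You and S.~Pu, ``Stochastic push-pull for decentralized
nonconvex optimization,'' preprint, 2025.

\bibitem{liang} L.~Liang, G.~Luo, and K.~Yuan, ``On the linear speedup of
the push-pull method for decentralized optimization over digraphs,''
arXiv:2506.18075, 2025.

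\bibitem{wang} F.~Wang, Y.~He, S.~Alghunaim, and K.~Yuan, ``On the limits
of stochastic push-pull over time-varying digraphs,'' arXiv:2610.32422,
2026.

\bibitem{algh} S.~A. Alghunaim, ``Stochastic gradient tracking over
time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271,
2026.

\bibitem{mania} H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht,
K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for
asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~27,
no.~4, pp.~2202--2229, 2017.

\bibitem{arock} Z.~Peng, Y.~Xu, M.~Yan, and W.~Yin, ``ARock: An algorithmic
framework for asynchronous parallel coordinate updates,'' \emph{SIAM J.
Sci. Comput.}, vol.~38, no.~5, pp.~A2851--A2879, 2016.

\bibitem{dsgt} S.~Pu and A.~Nedi\'c, ``Distributed stochastic gradient
tracking methods,'' \emph{Math. Program.}, vol.~187, pp.~409--457, 2021.

\end{thebibliography}

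\appendix[Comparison with the Original Constants]
This appendix is not used in the proofs above. It takes from~\cite{zhu}
only the definitions of the constants $\varXi$, $\bar\gamma$, $C_1$, $C_2$,
$c_t$, $\varrho_t$, $C_L=\max_jL_j$ and $\rho=(1-\eta)^{1/K_1}$. These
definitions require $\eta<1$.

\textbf{Strongly convex case.} Theorem~1 of~\cite{zhu} asks for a rate
$\lambda<1$ that exceeds both $\rho$ and $(1-\tau\eta^2\gamma)^{r/T}$. By
Bernoulli's inequality these numbers are at most $1-4/N$ and
$1-\gamma\alpha\tau$, so our $\lambda$ qualifies. The coefficient
$\varXi(\gamma)$ is given by a Neumann series with non-negative terms. Its
first term shows that
\[
\varXi(\gamma)\ge
\frac{8n^2\gamma^2}{\big(1-(1-\tau\eta^2\gamma)^{r/T}\big)^2}
\longrightarrow\frac{8n^2}{\alpha^2\tau^2}\qquad(\gamma\to0).
\]
Our coefficient $16nB\gamma/(\alpha\tau^2)$ is therefore smaller for all
sufficiently small $\gamma$.

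\textbf{Non-convex case.} Theorem~2 of~\cite{zhu} assumes
$\gamma\le\bar\gamma$, where $\bar\gamma\le\alpha/(16(1+6\varrho_t))$. Its
right-hand side is at least
\begin{equation}\label{theirs}
\frac{32(\Delta_0+c_t)}{\gamma\alpha K}
+\frac{32n\varrho_t}{\alpha}\gamma\sigma^2 .
\end{equation}
Put $Q=C_1^2C_2^2C_L^2/(1-\rho)^4$. The definitions and the
Cauchy--Schwarz inequality give
\[
C_1^2\ge\frac{8n}{\eta^2(1-\eta)^2},\quad
C_2^2\ge\frac{4(D+2)n}{\eta^2(1-\eta)^2},\quad
\varrho_t\ge216Q,\quad
c_t\ge\frac{3C_1^2H_0^2}{n(1-\rho^2)}+\frac{54QR_0^2}{(D+2)n}.
\]
From $1-\rho\le-\ln\rho$ we get $(1-\eta)(1-\rho)\le\eta/K_1=4/N$. Since
$nC_L\ge L$, it follows that $Q\ge(D+2)L^2N^4/(8\eta^4)$, and so
\[
\varrho_t\ge\frac{54L^2N^4}{\eta^4},\qquad
c_t\ge\frac{3NH_0^2}{\eta^2}+\frac{6L^2N^4R_0^2}{n\eta^4}.
\]
In particular, for every $L$,
\[
\bar\gamma\le\frac{\alpha}{32\sqrt{6\varrho_t}}
\le\frac{\alpha\eta^2}{576LN^2}<\gamma_0 .
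\]
Now let $L\ge3n\eta^4$ and $\gamma\le\bar\gamma$. Then
$\gamma\alpha\le\eta^4/16$ and $LN^2\ge48\eta^2$. Consequently
\[
\frac{4n}L\le\frac8{\gamma\alpha},\qquad B\le2n\varrho_t,\qquad
V_0\le\Delta_0+24LNR_0^2+\frac{96H_0^2}{LN}\le\Delta_0+2c_t .
\]
Thus the right-hand side of~\eqref{nonconvex} is at most~\eqref{theirs}.

\end{document}
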